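# How Much Epistemic Uncertainty Does an Ensemble See? Sharp Bounds for Distance-Based Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based measures of epistemic uncertainty are defined for a second-order distribution, but they are often evaluated on a few predictions sampled from it. This underestimates the uncertainty on average. We determine the exact worst-case fraction that an ensemble of $M$ members retains. For $M=2m+1$ it equals $1-\binom{2m}{m}4^{-m}$, for every number of classes and every ground metric that embeds in $L^1$. The total variation, Euclidean and Hellinger distances are covered, as are Wasserstein distances on ordered or hierarchical labels. No ground metric has a better guarantee. For total variation we also settle even $M$, where the binary problem is no longer the worst case and the constant is given by a fixed point of a binomial tail. Thus five members retain at least $5/8$ of the epistemic uncertainty in expectation, four retain at least $(7+\sqrt{13})/18$, and neither number can be improved.

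## 1 INTRODUCTION

A prediction that is to inform a decision should indicate how far it can be trusted. In machine learning it is customary to separate *aleatoric* uncertainty, due to randomness of the outcome, from *epistemic* uncertainty, due to the learner's limited knowledge (Hüllermeier and Waegeman, 2021). Both can be represented by a second-order distribution $Q$, that is, a distribution over probabilistic predictions.

Following criticism of the entropy-based summaries of $Q$ (Wimmer et al., 2023), Sale et al. (2023) proposed to measure each type of uncertainty by a distance. Their epistemic uncertainty is the Wasserstein distance from $Q$ to the nearest point mass.

Often, however, $Q$ is accessible only through samples, as with deep ensembles (Lakshminarayanan et al., 2017) or Monte Carlo dropout (Gal and Ghahramani, 2016), and the samples are few. The comparative study of Wang et al. (2026), in which the distance-based measure performs strongly, uses four, five or ten predictions per instance. Asymptotic rates say little at these sizes. We therefore ask: *what fraction of the epistemic uncertainty of $Q$ is guaranteed to show up in $M$ sampled predictions?*

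In this paper, we answer this question with exact constants. For odd $M$, we prove that a fair coin tossed between two predictions is the worst case, simultaneously for all ground metrics of $\ell_1$ type. We then turn to total variation, the metric chosen by Sale et al., and find the constant for every $M\ge3$. Finally, we transfer the bounds to total uncertainty and to sub-ensembles. The proofs are collected in Appendix A.

## 2 ENSEMBLE-BASED UQ

Let $\mathcal Y$ be a label space with $K\ge2$ elements and $\mathbb P(\mathcal Y)$ the simplex of distributions on it. Let $d_1$ be a continuous metric on $\mathbb P(\mathcal Y)$, called the *ground metric*. For $Q\in\mathbb P(\mathbb P(\mathcal Y))$, the epistemic uncertainty of Sale et al. (2023) is

$$
\mathrm{EU}(Q)=\min_{q\in\mathbb P(\mathcal Y)}\ \mathbb E_{p\sim Q}\,[d_1(p,q)].\tag{1}
$$

Their main instantiation takes the total variation distance $d_1(p,q)=\frac12\|p-q\|_1$. Total and aleatoric uncertainty are then $\mathrm{TU}(Q)=1-\max_y\mathbb E_Q[p(y)]$ and $\mathrm{AU}(Q)=1-\mathbb E_Q[\max_y p(y)]$.

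An *ensemble* consists of independent draws $p_1,\dots,p_M$ from $Q$, with empirical distribution $\hat Q_M=\frac1M\sum_i\delta_{p_i}$. For $\mathrm{EU}(Q)>0$, we study the *retained fraction*

$$
\mathcal R_M(Q)=\frac{\mathbb E\,[\mathrm{EU}(\hat Q_M)]}{\mathrm{EU}(Q)}.
$$

### 2.1 Other Measures of Uncertainty

For variance-based measures, the analogous fraction is always $(M-1)/M$. For mutual information, there is no positive guarantee uniform in $K$. If $Q$ is uniform on the vertices of the simplex, the mutual information is $\log K$, while an ensemble reports at most $\log M$. Christensen et al. (2026) discuss this ceiling and the resulting bias. The measure (1) has no closed form in general, so neither argument applies to it.

### 2.2 Earlier Results on Sampled Medians

Equation (1) is the optimal value of a 1-median problem. That sampled optimal values are biased downwards, and increase with the sample size in expectation, is classical (Mak et al., 1999).

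The closest work concerns the quality of a median computed from a sample. Meir et al. (2021) show that the majority vote of $M$ random voters is within a factor $1+\Theta(M^{-1/2})$ of optimal on the Hamming cube, in any dimension. Anagnostides et al. (2022) treat the coordinate-wise median in $\ell_1$. Carmel and Krauthgamer (2025, 2026) show that uniform samples preserve comparisons between candidate medians, in the later paper with sample sizes independent of the dimension.

A dimension-free error of order $M^{-1/2}$ is therefore to be expected, and we do not claim that order as new. Our contribution is the exact value at finite $M$, together with extremal distributions. Unlike the cube, the simplex couples the coordinates of the median, so the problem does not split into one-dimensional ones.

## 3 SHARP BOUNDS FOR ODD ENSEMBLES

### 3.1 Arbitrary Ground Metrics

Write $b_m=\binom{2m}{m}4^{-m}$, so that $b_m\sim(\pi m)^{-1/2}$. The following elementary facts delimit what can be hoped for.

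**Proposition 3.1.** *Let $M\ge2$.*

*i.) For every ground metric, $\mathcal R_M(Q)$ is nondecreasing in $M$ and lies in $[\frac12,1]$.*

*ii.) For every ground metric, $Q=\frac12(\delta_p+\delta_{p'})$ with $p\ne p'$ has $\mathcal R_M(Q)=1-b_{\lfloor M/2\rfloor}$.*

*iii.) For every $\varepsilon>0$, there are a finite metric label space and a $Q$ with $\mathcal R_M(Q)\le\frac12+\varepsilon$, where $d_1$ is the induced Wasserstein distance.*

By ii.), no metric guarantees more than the coin does. By iii.), some assumption on the metric is needed to guarantee more than one half uniformly in $K$.

### 3.2 Ground Metrics of $\ell_1$ Type

**Definition 3.1.** The metric $d_1$ is *of $\ell_1$ type* if there are a $\sigma$-finite measure $\nu$ and a jointly measurable real function $f$ with

$$
d_1(p,q)=\int|f(\theta,p)-f(\theta,q)|\,\nu(\mathrm d\theta).
$$

Total variation is of this type. So is the Wasserstein distance for a tree metric on the labels, which equals $\sum_e w_e|p(T_e)-q(T_e)|$. Here $w_e$ is the length of edge $e$ and $T_e$ is the set of labels on one side of it. The Euclidean and Hellinger distances also qualify, because $\|x\|_2$ is proportional to the average of $|\langle x,\theta\rangle|$ over the unit sphere.

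**Theorem 3.1.** *Let $M=2m+1\ge3$ and let $d_1$ be of $\ell_1$ type. For every $K$ and every $Q$,*

$$
(1-b_m)\,\mathrm{EU}(Q)\ \le\ \mathbb E\,[\mathrm{EU}(\hat Q_M)]\ \le\ \mathrm{EU}(Q).
$$

*For each such metric and each $K$, the lower bound is attained by the distributions in Proposition 3.1 ii.).*

For odd $M$, then, every metric of $\ell_1$ type has the best guarantee that any metric can have. The proof uses no property of the simplex, so the inequality also holds for the cost of the geometric median in $\mathbb R^d$.

The proof writes the metric as a superposition of cuts and uses the optimality of the population median to shift a threshold on each cut. What remains is the following inequality, which is the technical core.

**Lemma 3.1.** *Let $M=2m+1\ge3$, $u\in[0,1]$ and $S\sim\mathrm{Bin}(M,u)$. Then*

$$
\mathbb E\Big[\Big(\frac SM-u-b_m(1-2u)\Big)_+\Big]\le b_m u^2 .
$$

## 4 TOTAL VARIATION AS GROUND METRIC

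Throughout this section, $d_1(p,q)=\frac12\|p-q\|_1$.

### 4.1 Ensembles of Every Size

For even $M$, the coin is not the worst case. With $M=4$ it retains $5/8$, whereas direct enumeration shows that the uniform distribution on the three vertices of the simplex with $K=3$ retains only $11/18$.

To find the worst case, we reduce (1) to an optimization over one number. Equip $\Omega=\mathcal Y\times[0,1]$ with the product of counting and Lebesgue measure, and put

$$
F_Q(y,s)=Q\{p:p(y)>s\},\qquad G(u,t)=\min\{u,t\}-ut .
$$

**Proposition 4.1.** *For every $Q$, we have $\mathrm{EU}(Q)=\max_{t\in[0,1]}\int_\Omega G(F_Q,t)$.*

This is a dual form of the description of $\ell_1$ medians on the simplex by a common quantile level, known from budget aggregation (Lindner et al., 2008; Freeman et al., 2021). The duality is the one underlying conditional value-at-risk (Rockafellar and Uryasev, 2000).

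The worst case is governed by the binomial tails

$$
h_j(u)=P\big(\mathrm{Bin}(M,u)>j\big),\qquad \pi_j(u)=P\big(\mathrm{Bin}(M-1,u)=j\big)=h_j'(u)/M .
$$

That such a tail crosses the diagonal at most once in $(0,1)$ goes back to Moore and Shannon (1956). We need to know which one crosses it most steeply.

**Lemma 4.1.** *Let $M\ge3$. For $1\le j\le M-2$, the equation $h_j(u)=u$ has a unique solution $\tau_j\in(0,1)$. The number $\beta_j=\pi_j(\tau_j)$ is largest at $j^*=\lfloor(M-1)/2\rfloor$.*

Define $c_M=1-\beta_{j^*}$. For $M=2m+1$, symmetry gives $\tau_m=\frac12$ and $c_M=1-b_m$. For $M=2m$,

$$
c_M=1-\binom{2m-1}{m-1}\tau^{m-1}(1-\tau)^m,\qquad\text{where}\quad P\big(\mathrm{Bin}(2m,\tau)\ge m\big)=\tau\in(0,1).
$$

**Theorem 4.1.** *For every $M\ge3$,*

$$
\inf_{K\ge2}\ \inf_{Q:\ \mathrm{EU}(Q)>0}\ \mathcal R_M(Q)=c_M .
$$

*The infimum is approached as $K\to\infty$ by predictions that are uniform on a uniformly random set of $\lceil\tau_{j^*}K\rceil$ labels. For even $M$, the constant $c_M$ is strictly smaller than the fraction $1-b_{M/2}$ retained by the coin.*

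For $M=4$, the fixed-point equation reduces to $3v^2-v-1=0$ with $v=1-\tau$, and $c_4=v^2=(7+\sqrt{13})/18$. Some rounded values follow.

| $M$ | 3 | 4 | 5 | 6 | 7 | 10 |
|---|---|---|---|---|---|---|
| worst case $c_M$ | 0.500 | 0.589 | 0.625 | 0.665 | 0.688 | 0.742 |
| fair coin | 0.500 | 0.625 | 0.625 | 0.688 | 0.688 | 0.754 |

Since $c_M$ is nondecreasing in $M$, the odd values show that $1-c_M\sim\sqrt{2/(\pi M)}$.

### 4.2 Total Uncertainty and Sub-Ensembles

The same constant controls total uncertainty, while aleatoric uncertainty is estimated without bias.

**Corollary 4.1.** *For $M\ge3$, we have $c_M\mathrm{TU}(Q)\le\mathbb E[\mathrm{TU}(\hat Q_M)]\le\mathrm{TU}(Q)$ and $\mathbb E[\mathrm{AU}(\hat Q_M)]=\mathrm{AU}(Q)$.*

There is also a version that makes no assumption on how the predictions were generated.

**Corollary 4.2.** *For any list of $N\ge M\ge3$ predictions, the average $\mathrm{EU}$ of its $M$-member sublists is at least $c_M$ times the $\mathrm{EU}$ of the whole list. For odd $M$, this holds for every ground metric of $\ell_1$ type.*

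## 5 CONCLUSION

We have determined how much distance-based epistemic uncertainty can be lost, in expectation, when a second-order distribution is replaced by a finite ensemble. For total variation, the answer is exact at every ensemble size and uniform in the number of classes. For odd sizes, it is shared by all ground metrics of $\ell_1$ type. The bounds concern sampling error only, and say nothing about whether $Q$ itself represents the learner's ignorance well.

Two questions about even $M$ remain open. Our results place the worst case over all metrics of $\ell_1$ type between $c_{M-1}$ and $c_M$, and we have not shown that it equals $c_M$. We also have not determined the exact total variation constant for a fixed $K\ge3$.

## A Proofs

### Notation and Binomial Identities

We write $n=M-1$, $v=1-u$, $k=n-j$ and $(a)_i=a(a-1)\cdots(a-i+1)$. Let $S\sim\mathrm{Bin}(M,u)$ and $X\sim\mathrm{Bin}(n,u)$. Let $R$ have density $M(1+r)^{-M-1}$ on $(0,\infty)$, and for real $a\in[0,n]$ define

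$$
\Psi(a,u)=\mathbb E\big[(1+R/u)^a\big].
$$

For $j\in\{0,\dots,n\}$ and $u\in(0,1)$, we have

$$
\mathbb E\big[(S/M-u)\mathbf 1_{S>j}\big]=uv\,\pi_j(u),\tag{2}
$$

$$
\Psi(j,u)=\frac{1-h_j(u)}{v\,\pi_j(u)},\qquad\Psi(k,v)=\frac{h_j(u)}{u\,\pi_j(u)},\tag{3}
$$

$$
\Psi(j,u)=\sum_{i=0}^n\frac{(j)_i}{(n)_i}\,u^{-i}.\tag{4}
$$

Identity (2) follows from $\mathbb E[(S/M)\mathbf 1_{S>j}]=uP(X\ge j)$ and $h_j=P(X>j)+u\pi_j$.

For (3), substitute $x=(u+r)/(1+r)$ in $1-h_j(u)=M\int_u^1\pi_j(x)\,\mathrm dx$. Then $\pi_j(x)=\pi_j(u)(1+r/u)^j(1+r)^{-n}$ and $\mathrm dx=v(1+r)^{-2}\mathrm dr$, which gives the first equality. The second follows from $h_j(u)=1-h_k(v)$ and $\pi_j(u)=\pi_k(v)$.

Identity (4) is the binomial theorem together with the beta integral $\mathbb E[R^i]=1/\binom ni$.

### Proof of Proposition 3.1

i.) $\mathrm{EU}$ is a minimum of linear functionals, hence concave. The upper bound follows from Jensen's inequality. Monotonicity follows because $\hat Q_{M+1}$ is the average of its leave-one-out empirical distributions. Finally, $\mathrm{EU}(\hat Q_2)=\frac12d_1(p_1,p_2)$ and $\mathbb E[d_1(p_1,p_2)]\ge\mathrm{EU}(Q)$.

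ii.) By the triangle inequality, $\mathrm{EU}(x\delta_p+(1-x)\delta_{p'})=\min\{x,1-x\}\,d_1(p,p')$. So with $u=\frac12$, we have $\mathcal R_M(Q)=1-\mathbb E|2S/M-1|$. By symmetry and (2), $\mathbb E|2S/M-1|=\pi_{\lfloor M/2\rfloor}(\frac12)=b_{\lfloor M/2\rfloor}$.

iii.) Take $N\ge M$ base labels and one further label for each $M$-subset of them. Put each subset at distance 1 from its elements, and let all other distinct pairs have distance 2. This defines a metric. Let $Q$ be uniform on the Dirac measures of the base labels.

Since $d_1(\delta_y,q)$ is linear in $q$, the minimum in (1) is attained at a vertex, and $\mathrm{EU}(Q)=2-M/N$. Every sample lies in some $M$-subset, so $\mathrm{EU}(\hat Q_M)\le1$. Let $N\to\infty$. ∎

### Proof of Lemma 3.1

Write $b=b_m$. The cases $u\in\{0,1\}$ are immediate, so let $u\in(0,1)$. Put $t=u+b(1-2u)\in(0,1)$ and $j=\lfloor Mt\rfloor$. By (2),

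$$
\mathbb E(S/M-t)_+=uv\pi_j-b(v-u)h_j .
$$

Using $v-u=v^2-u^2$ and (3), we obtain

$$
bu^2-\mathbb E(S/M-t)_+=uv\pi_j\,\big(b\,N(u)-1\big),\qquad N(u):=u\Psi(j,u)+v\Psi(k,v).
$$

We show that $N(u)\ge1/b$ for *all* $j\in\{0,\dots,n\}$ and all $u\in(0,1)$. By symmetry we may assume $j\le k$. From (4),

$$
N(u)=2+\sum_{i=2}^n\frac{(j)_i\,u^{1-i}+(k)_i\,v^{1-i}}{(n)_i},\tag{5}
$$

so $N$ is convex. Also, (3) gives $\Psi(m,\frac12)=1/b$.

*Case $j=k=m$.* Here $N$ is symmetric about $\frac12$, so $N(u)\ge N(\frac12)=1/b$.

*Case $j\le1$, $j<k$.* Since $v^{1-i}\ge1$, formula (5) gives $N\ge2m+1$ for $j=0$. For $j=1$ it gives $N\ge2+\sum_{i=2}^{n-1}\frac{n-i}n$. In both cases $N\ge m+\frac12+\frac1{2m}$. This is at least $1/b$ for $m=1,2$, where $1/b=2,\frac83$. For $m\ge3$, use the standard bound $1/b\le2\sqrt m$ and $2\sqrt m\le m+\frac12$.

*Case $2\le j<k$.* Since $n$ is even, $k\ge j+2\ge4$ and $n\ge6$. Put

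$$
L=n-\tfrac83,\qquad u_0=\frac{j-4/3}{L}\in(0,\tfrac12).
$$

Step 1 proves the claim for $u\le u_0$. Step 2 shows $N'(u_0)\ge0$, which extends it to all $u$ by convexity.

**Step 1.** Let $u\le u_0$. Let $a(x)=a_0+\Lambda x$ be the affine function with $a(u)=j$ and $a(v)=k$. Then $a(\frac12)=m$ and $\Lambda>0$. Moreover, $u\le u_0$ is equivalent to

$$
a_0=\frac{j-nu}{1-2u}\ge\frac43 .
$$

We claim that $H_r(x)=x(1+r/x)^{a(x)}$ is convex on $x>0$ for every $r>0$. Given this,

$$
N(u)=\mathbb E[H_R(u)+H_R(v)]\ge2\,\mathbb E[H_R(\tfrac12)]=\Psi(m,\tfrac12)=1/b .
$$

To prove the claim, write $H_r(x)=x\,e^{\varphi(1/x)}$ with

$$
\varphi(y)=\int_0^r\frac{\Lambda+a_0y}{1+sy}\,\mathrm ds .
$$

Then $H_r''(x)=x^{-3}e^{\varphi}(\varphi''+\varphi'^2)$, with $\varphi$ and its derivatives evaluated at $y=1/x$. Differentiate under the integral and substitute $\sigma=s/(1+sy)$. With $\rho=r/(1+ry)$ and $D(\sigma)=\Lambda\sigma/(1-\sigma y)$, this gives

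$$
\varphi'=\int_0^\rho(a_0-D)\,\mathrm d\sigma,\qquad\varphi''=-2\int_0^\rho\sigma\,(a_0-D)\,\mathrm d\sigma .
$$

The function $D(\sigma)/\sigma$ is increasing. The function $\sigma(\sigma-\frac23\rho)$ has integral zero on $[0,\rho]$ and changes sign once, from negative to positive. Hence $\int_0^\rho\sigma D\ge\frac23\rho\int_0^\rho D$. Writing $\varphi'=\rho\gamma$, we conclude that

$$
\varphi''+\varphi'^2\ \ge\ \rho^2\Big[\gamma^2-a_0+\tfrac43(a_0-\gamma)\Big]=\rho^2\Big[(\gamma-\tfrac23)^2+\tfrac13(a_0-\tfrac43)\Big]\ge0 .
$$

**Step 2.** Note that $1-u_0=(k-\frac43)/L$. Differentiating (5) gives

$$
N'(u_0)=\frac{L^2}{(n)_2}\sum_{i=2}^n\omega_i\,[e_i(k)-e_i(j)],\qquad\omega_i=\frac{(i-1)L^{i-2}}{(n-2)_{i-2}},\quad e_i(a)=\frac{(a)_i}{(a-4/3)^i}.
$$

With $z=1/(3a-4)$, we have $e_i=\prod_{l=0}^{i-1}(1+(4-3l)z)$. In particular,

$$
\begin{aligned}
e_2&=1+5z+4z^2, & e_4&=1-2z-21z^2+22z^3+40z^4,\\
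e_3&=1+3z-6z^2-8z^3, & e_5&=1-10z-5z^2+190z^3-136z^4-320z^5 .
\end{aligned}
$$

On $0\le z\le\frac18$, which covers $a\ge4$, their derivatives in $z$ satisfy

$$
e_2'\le6,\qquad e_3'\le3,\qquad e_4'\le-2,\qquad e_5'\le-10-10z+570z^2\le-2 .
$$

The terms with $i\ge6$ are nonnegative. Indeed, if $j<i$ then $e_i(j)=0\le e_i(k)$. Otherwise, throughout $j\le a\le k$, the quantity $e_i$ is a product of $e_5$ and further factors, all positive and decreasing in $z$.

It remains to show $\Theta(k)\ge\Theta(j)$ for $\Theta=\sum_{i=2}^5\omega_ie_i$. Since $n\ge6$ and $L\ge n-3$,

$$
\omega_2=1,\qquad\tfrac53\le\omega_3\le2,\qquad\omega_4\ge\tfrac52,\qquad\omega_5\ge4 .
$$

The derivative of $\Theta$ in $z$ on $[0,\frac18]$ is thus at most $6+6-5-8<0$. So $\Theta(a)$ increases for $a\ge4$. Finally,

$$
\Theta(2)=\tfrac92,\qquad\Theta(3)\le\tfrac{54}{25}+2\cdot\tfrac{162}{125}<4.8,\qquad\Theta(4)\ge\tfrac{27}{16}+\tfrac53\cdot\tfrac{81}{64}+\tfrac52\cdot\tfrac{243}{512}>4.9 .
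$$

As $k\ge4$ and $k>j\ge2$, we obtain $\Theta(k)\ge\Theta(j)$. ∎

### Proof of Theorem 3.1

The upper bound and the equality case are in Proposition 3.1. For the lower bound we use the standard cut representation (Deza and Laurent, 1997). Let $\mu$ be the product of $\nu$ and Lebesgue measure, and let $A_p=\{(\theta,s):s<f(\theta,p)\}$. Then $d_1(p,q)=\mu(A_p\triangle A_q)$.

Let $q^*$ attain the minimum in (1), and set $B_p=A_p\triangle A_{q^*}$. These sets have finite measure, and

$$
d_1(p,q)=\mu(B_p\triangle B_q)=\mu(B_p)+\int_{B_q}(1-2\cdot\mathbf 1_{B_p})\,\mathrm d\mu .\tag{6}
$$

Put $u(\omega)=Q\{p:\omega\in B_p\}$ and $\hat u(\omega)=\frac1M\sum_i\mathbf 1_{B_{p_i}}(\omega)$. Then $\int u\,\mathrm d\mu=\mathrm{EU}(Q)$, and $M\hat u(\omega)\sim\mathrm{Bin}(M,u(\omega))$ for each $\omega$.

Averaging (6) over $p\sim Q$, the optimality of $q^*$ says that

$$
\int_{B_q}(2u-1)\,\mathrm d\mu\le0\qquad\text{for all }q.\tag{7}
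$$

Averaging (7) over $q\sim Q$ gives

$$
2\int u^2\,\mathrm d\mu\le\int u\,\mathrm d\mu .\tag{8}
$$

Let $t=u+b_m(1-2u)$. Then $2\hat u-1=2(\hat u-t)+(1-2b_m)(2u-1)$, and $1-2b_m\ge0$. By (6) and (7),

$$
\mathrm{EU}(\hat Q_M)=\int\hat u\,\mathrm d\mu-\max_q\int_{B_q}(2\hat u-1)\,\mathrm d\mu\ \ge\ \int\hat u\,\mathrm d\mu-2\int(\hat u-t)_+\,\mathrm d\mu .
$$

Take expectations, apply Lemma 3.1 at each $\omega$, and use (8):

$$
\mathbb E[\mathrm{EU}(\hat Q_M)]\ge\int u\,\mathrm d\mu-2b_m\int u^2\,\mathrm d\mu\ge(1-b_m)\,\mathrm{EU}(Q).\qquad∎
$$

### Proof of Proposition 4.1

Write $F=F_Q$ and $A_q=\{(y,s):s<q(y)\}$, a set of measure 1. Since $d_1(p,q)=1-\sum_y\min\{p(y),q(y)\}$, we have $\mathbb E_Q[d_1(p,q)]=1-\int_{A_q}F$. Using $\int_\Omega F=1$, we get for every $t\in[0,1]$

$$
1-\int_{A_q}F\ \ge\ 1-t-\int_\Omega(F-t)_+=\int_\Omega G(F,t).
$$

Equality holds if $\{F>t\}\subseteq A_q\subseteq\{F\ge t\}$ up to null sets.

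Take the largest $t\in[0,1]$ for which $\{F\ge t\}$ has measure at least 1. Then $\{F>t\}$ has measure at most 1. Each $F(y,\cdot)$ is nonincreasing, so the $y$-sections of both sets are initial intervals. We can therefore choose each $q(y)$ between the two section lengths with $\sum_yq(y)=1$. ∎

### Proof of Lemma 4.1

By (3), the equation $h_j(u)=u$ is equivalent to $\Psi(j,u)=\Psi(k,1-u)$. Here $j,k\ge1$. By (4), the left side decreases strictly from $+\infty$ and the right side increases strictly to $+\infty$. Hence $\tau_j$ exists and is unique, and the common value there is $1/\beta_j$. It follows that $\tau_k=1-\tau_j$, that $\beta_k=\beta_j$, and that

$$
1/\beta_j=\min_{u\in(0,1)}\max\{\Psi(j,u),\ \Psi(k,1-u)\}.\tag{9}
$$

We next show that $\Psi$ is jointly quasi-convex. Let $(a,x)=\lambda(a_1,x_1)+(1-\lambda)(a_2,x_2)$ with $a_1,a_2>0$, and put $w=\lambda a_1/a\in[0,1]$. For $s\ge0$,

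$$
\frac{x+s}a=w\,\frac{x_1+s}{a_1}+(1-w)\,\frac{x_2+s}{a_2}.
$$

Apply convexity of the reciprocal and integrate over $s\in[0,r]$. This gives

$$
a\log(1+r/x)\le w\,a_1\log(1+r/x_1)+(1-w)\,a_2\log(1+r/x_2).
$$

Hölder's inequality now yields $\Psi(a,x)\le\Psi(a_1,x_1)^w\,\Psi(a_2,x_2)^{1-w}$.

Let $j<i<k$, and choose $x$ so that $(i,x)$ lies on the segment from $(j,\tau_j)$ to $(k,1-\tau_j)$. The point $(n-i,1-x)$ lies on the same segment. At both ends $\Psi$ equals $1/\beta_j$, so it is at most $1/\beta_j$ at both of these points. By (9), $\beta_i\ge\beta_j$. Together with $\beta_j=\beta_{n-j}$, this places the maximum at $j^*$. ∎

### Proof of Theorem 4.1

For $0\le j\le M$, define $g_j(u)=\mathbb E[G(S/M,j/M)]$ and $r_j(u)=g_j(u)/(uv)$. Then $g_j(0)=g_j(1)=0$. For $1\le j\le n$, differentiation gives $g_j'(u)=P(X<j)-j/M$, and hence

$$
g_j''(u)=-n\binom{n-1}{j-1}u^{j-1}v^{n-j}.\tag{10}
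$$

Directly from the definition, for $0\le j\le n$,

$$
g_{j+1}(u)-g_j(u)=\frac{h_j(u)-u}M,\qquad g_j(u)=\mathbb E\Big[\frac SM\mathbf 1_{S\le j}\Big]+\frac jM\big(h_j(u)-u\big).\tag{11}
$$

By (2), $\mathbb E[(S/M)\mathbf 1_{S\le j}]=u(1-h_j)-uv\pi_j$. Evaluating at $\tau_j$ and using Lemma 4.1, we obtain

$$
r_j(\tau_j)=r_{j+1}(\tau_j)=1-\beta_j\ge c_M\qquad(1\le j\le n-1).\tag{12}
$$

**Step 1: every $\tau\in(0,1)$ has some $j\in\{1,\dots,n\}$ with $r_j(\tau)\ge c_M$.** We have $r_1(u)=\frac1M\sum_{i=0}^{n-1}v^i$, which is decreasing, and $r_n(u)=r_1(1-u)$. By (12), this settles $\tau\le\tau_1$ and $\tau\ge\tau_{n-1}$.

Otherwise, $\tau\in[\tau_{j-1},\tau_j]$ for some $2\le j\le n-1$. Let $\psi(u)=g_j(u)-c_Muv$. This function vanishes at $0$ and $1$, and by (12) it is nonnegative at $\tau_{j-1}$ and $\tau_j$.

Suppose $\psi(\tau)<0$. By the mean value theorem, $\psi'$ takes values $\ge0$, $<0$, $>0$, $\le0$ at four increasing points. So $\psi''$ takes values $<0$, $>0$, $<0$ at three increasing points. But $\psi''=g_j''+2c_M$, and $-g_j''$ is unimodal by (10), so $\{\psi''<0\}$ is an interval. This is a contradiction.

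**Step 2: the lower bound.** Let $\mathrm{EU}(Q)>0$, and let $\tau$ attain the maximum in Proposition 4.1. Then $\tau\in(0,1)$. Choose $j$ as in Step 1.

The function $G(\cdot,\tau)$ is linear on $[0,\tau]$ and on $[\tau,1]$, with values $0$, $\tau(1-\tau)$, $0$ at the points $0$, $\tau$, $1$. Since $g_j$ is concave, $g_j(u)\ge c_M\,G(u,\tau)$ for all $u$. At each point of $\Omega$, we have $MF_{\hat Q_M}\sim\mathrm{Bin}(M,F_Q)$. Therefore

$$
\mathbb E[\mathrm{EU}(\hat Q_M)]\ge\mathbb E\int_\Omega G(F_{\hat Q_M},j/M)=\int_\Omega g_j(F_Q)\ge c_M\int_\Omega G(F_Q,\tau)=c_M\,\mathrm{EU}(Q).
$$

**Step 3: sharpness.** Let $\tau=\tau_{j^*}$, $\ell=\lceil\tau K\rceil$ and $\theta=\ell/K$. Let $Q$ be the law of the uniform distribution on a uniformly random $\ell$-subset of $\mathcal Y$. Then $F_Q$ equals $\theta$ on $\mathcal Y\times[0,1/\ell)$, a set of measure $1/\theta$, and vanishes elsewhere. Hence $\mathrm{EU}(Q)=1-\theta$.

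Let $N_y$ count the sampled subsets that contain $y$. For an empirical distribution, the objective in Proposition 4.1 is linear between multiples of $1/M$. Thus

$$
\mathrm{EU}(\hat Q_M)=\frac1\theta\max_{0\le i\le M}\ \frac1K\sum_{y\in\mathcal Y}G(N_y/M,\,i/M).
$$

The $N_y$ are exchangeable. As $K\to\infty$, any two of them converge jointly to independent $\mathrm{Bin}(M,\tau)$ variables. So each of these $M+1$ bounded averages converges in $L^2$ to $g_i(\tau)$, and $\mathcal R_M(Q)\to\max_ir_i(\tau)$.

By (11), the increments $g_{i+1}(\tau)-g_i(\tau)$ decrease in $i$ and vanish at $i=j^*$. The maximum is therefore $r_{j^*}(\tau)$, which equals $c_M$ by (12).

**Step 4: strictness for $M=2m\ge4$.** Since $G(u,\frac12)=\frac12\min\{u,1-u\}$, the coin retains exactly $r_m(\frac12)$, which is at least $c_M$ by Step 2. Also, $h_{m-1}(\frac12)>\frac12$, so the three points $\tau_{m-1}$, $\frac12$ and $\tau_m=1-\tau_{m-1}$ are distinct.

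If $r_m(\frac12)=c_M$, then $g_m-c_Muv$ vanishes at these three points and at $0$ and $1$. Its second derivative then has three zeros in $(0,1)$. This contradicts (10), because $(uv)^{m-1}$ takes each value at most twice. ∎

### Proof of Corollary 4.1

$\mathrm{AU}$ is affine and $\mathrm{TU}$ is concave, so only the lower bound needs an argument. Draw labels $Y_i\sim p_i$ independently. The predictions $\delta_{Y_i}$ form an ensemble from $Q^\circ=\sum_y\mathbb E_Q[p(y)]\,\delta_{\delta_y}$, and $\mathrm{EU}(Q^\circ)=\mathrm{TU}(Q)$.

The $\mathrm{EU}$ of this ensemble is $1-\max_y\frac1M\sum_i\mathbf 1_{Y_i=y}$. By Jensen's inequality, its conditional expectation given $p_1,\dots,p_M$ is at most $\mathrm{TU}(\hat Q_M)$. Now apply Theorem 4.1 to $Q^\circ$. ∎

### Proof of Corollary 4.2

Let $Q$ be the empirical distribution of the list, and draw $M$ members without replacement. The lower bounds in Theorems 3.1 and 4.1 use the sampling scheme only through the pointwise laws of $\hat u$ and $F_{\hat Q_M}$. These are now scaled hypergeometric, with unchanged means.

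By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The function $(\cdot-t)_+$ is convex and $G(\cdot,j/M)$ is concave, so both lower bounds persist. ∎
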